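# Exact Minimax Rates for Smooth Strongly Convex Personalized Multi-tier Federated Learning under Any Fixed Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized multi-tier federated learning, devices aggregate often within teams and rarely with the global server. We determine exactly what a fixed schedule of such rounds can achieve. We study the quadratic-penalty objective of PerMFL on trees of any depth, with smooth strongly convex losses, full participation, and at least two children per server. The optimal worst-case contraction of a weighted distance to the solution is given by a semidefinite program with $2\times2$ blocks. A deterministic method attains it with at most one exact local solve per device and round. As the dimension $d$ grows, no randomized method improves on it, even with unrestricted messages and $e^{\sqrt d}$ local oracle calls per round. For three tiers we solve the program by an elliptic integral. The rate stops improving at a finite number $K$ of team rounds per global round. In the penalty range where PerMFL was analyzed with $K=\Omega(T)$ for $T$ global rounds, this number is exactly two.

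## 1 Introduction

Multi-tier federated learning (FL) places team servers between the devices and the global server, so that cheap team rounds can replace expensive global rounds. Banerjee, Dadras, Yurtsever and Bhuyan [1] combine this architecture with personalization. For $M$ teams with $N_i$ devices each, their method PerMFL solves

$$
\min_{x,\,w,\,\theta}\ \frac1M\sum_{i=1}^M\frac1{N_i}\sum_{j=1}^{N_i}\Big(f_{i,j}(\theta_{i,j})+\frac\lambda2\|\theta_{i,j}-w_i\|^2+\frac\gamma2\|w_i-x\|^2\Big).\tag{1}
$$

For $L$-smooth, $\mu$-strongly convex losses and $\gamma>2\lambda>4L$, Theorem 1 of [1] gives linear convergence over $T$ global rounds. It asks for $K=\Omega(T)$ team rounds in each global round.

How far can this guarantee be improved, and what does one more team round buy? Bounds that hide constant factors cannot answer the second question, since they do not distinguish $K$ from $2K$. We answer both questions exactly, for smooth strongly convex losses, trees in which every server has at least two children, and schedules fixed in advance.

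Our **contributions** are the following.

1. For every depth and schedule, we identify the high-dimensional minimax contraction factor in a weighted norm through a small semidefinite program (Theorem 1). A primal solution defines an optimal algorithm, and a dual solution defines a hard instance. The lower bound needs no span assumption.
2. For problem (1), we compute the optimal rate for every $K$ (Theorem 2). It is constant from a finite $K^*$ onward. If $1/\gamma\le1/\lambda+1/L$, which includes the range of [1], then $K^*=2$.
3. For deeper trees with periodic schedules, we give explicit upper and lower bounds whose leading constants agree as $\mu\to0$ (Theorem 3).

## 2 Related Work

**Multi-tier and personalized FL.** Wang et al. [2] analyze hierarchical SGD without personalization. Quadratic penalties for personalization appear in [3, 4]. Lyu, Hanzely and Kolar [5] study (1), up to the choice of weights, and bound the numbers of rounds within and between clusters from above. With a single server, Hanzely et al. [6] show that span-respecting methods need order $\sqrt{\min\{L,\lambda\}/\mu}\,\log(1/\varepsilon)$ rounds, and they match this up to a constant.

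**Sliding and splitting.** Gradient sliding gives each term of a sum its own optimal complexity up to constants, for two terms [7, 8] and for any fixed number of terms [9]. FedSplit [10] applies Peaceman–Rachford splitting to FL. Briceño-Arias and Roldán [11] optimize this splitting using the smoothness and strong convexity of both terms. Their rate gives the upper bounds at the two ends of our formula, namely $K=1$ and exact team solves. Our device step is a step of this type. Elliptic functions also give the optimal parameters of ADI iterations [12], which is a different extremal problem.

**Exact and oracle lower bounds.** Semidefinite worst-case analysis goes back to [13, 14], and Drori and Taylor [15] obtain exact lower bounds on one machine. Splitting a hard chain between machines is an idea of [16, 17]. Hiding a chain by a random rotation and a flat region follows [18].

**Motivation.** To our knowledge, no earlier work determines the exact rate when rounds of different reach are interleaved. Determining it requires an instance that resists both team rounds and global rounds without losing a constant.

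## 3 Optimal Multi-tier Learning

### 3.1 Teams and schedules

The devices are the leaves of a finite rooted tree, all at depth $H\ge1$. Every other vertex is a server with at least two children. Device $i$ holds an $L$-smooth, $\mu$-strongly convex loss $f_i:\mathbb R^d\to\mathbb R$, where $0<\mu<L$. Put

$$
a_i(\theta)=\mu\theta-\tfrac\mu L\nabla f_i(\theta),\qquad b_i(\theta)=\nabla f_i(\theta)-\mu\theta .
$$

By [19, Theorem 2.1.12],

$$
\langle a_i(\theta)-a_i(\theta'),\,b_i(\theta)-b_i(\theta')\rangle\ge0\quad\text{for all }\theta,\theta'.\tag{2}
$$

An *oracle call*, or *local solve*, takes $p>0$ and $y\in\mathbb R^d$. It returns the solution $\theta$ of $p\,a_i(\theta)+b_i(\theta)=y$, together with $f_i(\theta)$ and $\nabla f_i(\theta)$. The solution exists and is unique, because $pa_i+b_i$ is the gradient of a smooth strongly convex function. The choice $p=L/\mu$ is a gradient query, and the choices $1<p<L/\mu$ give all proximal queries.

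A *schedule* is a word $\ell=(\ell_1,\dots,\ell_R)\in\{0,\dots,H-1\}^R$ with $\ell_R=0$. In round $n$, the devices first make adaptive oracle calls. Then devices with a common ancestor at depth $\ell_n$ share everything they know. For $H=2$, a global round made of $K$ team rounds is the word $(1,\dots,1,0)$ of length $K$.

An *algorithm* is any measurable rule, possibly using shared randomness, that chooses each query from the data available to the querying device. It computes its output from the data pooled after round $R$. It knows the tree, the schedule and all parameters. It starts from a common model $x^0$, and we write $\theta_i^0=x^0$.

### 3.2 Formulation

Draw a device by descending from the root through uniformly chosen children. A *field* $\theta=(\theta_i)$ assigns a vector to each device, and $\|\theta\|^2=\mathbb E\|\theta_i\|^2$. Let $\mathbb E_h$ be the conditional expectation given the ancestor at depth $h$. The maps $\Pi_0=\mathbb E_0$ and $\Pi_h=\mathbb E_h-\mathbb E_{h-1}$ are mutually orthogonal projections that sum to the identity. With penalties $\gamma_h>0$, the objective is

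$$
\mathbb E f_i(\theta_i)+\sum_{h=1}^H\frac{\gamma_h}2\|w^h-w^{h-1}\|^2,\qquad w^h\in\operatorname{range}\mathbb E_h,\quad w^0=x,\quad w^H=\theta .
$$

Problem (1) is the case $H=2$, $\gamma_1=\gamma$, $\gamma_2=\lambda$. Minimizing over the server models, separately in the range of each $\Pi_h$, gives $x=\Pi_0\theta$ and leaves

$$
\min_\theta\ \mathbb E f_i(\theta_i)+\tfrac12\langle\theta,Q\theta\rangle,\qquad Q=\sum_{h=0}^H\sigma_h\Pi_h,\quad\sigma_0=0,\quad\frac1{\sigma_h}=\sum_{j=h}^H\frac1{\gamma_j}\ \ (h\ge1).\tag{3}
$$

Let $\theta^*$ be the minimizer and $x^*=\Pi_0\theta^*$. Define

$$
\kappa_h=\frac{1+\sigma_h/\mu}{1+\sigma_h/L},\qquad\|\theta\|_*^2=\sum_{h=0}^H\Big(1+\frac{\sigma_h}\mu\Big)\Big(1+\frac{\sigma_h}L\Big)\|\Pi_h\theta\|^2 .
$$

Then $1=\kappa_0<\kappa_1<\dots<\kappa_H$ and $\|\theta\|_*\ge\|\theta\|\ge\|\Pi_0\theta\|$.

We apply a binary quadratic form $P=t_1a^2+t_2ab+t_3b^2$ to a pair of fields $z=(a,b)$ by $P(z)=t_1\|a\|^2+t_2\langle a,b\rangle+t_3\|b\|^2$. Let $J$ be the form $ab$. The linear map $\mathcal Z\theta=(\mu\theta+\frac\mu LQ\theta,\,-Q\theta-\mu\theta)$ is a bijection onto

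$$
Z=\{(a,b):\Pi_h(b+\kappa_ha)=0\text{ for all }h\},\qquad\text{and}\qquad J(\mathcal Z\theta)=-\mu^2\|\theta\|_*^2.\tag{4}
$$

A field $\theta$ solves (3) exactly when $(a_i(\theta_i),b_i(\theta_i))_i\in Z$. This pair is then $z^*=\mathcal Z\theta^*$.

**The program.** Cut $\{1,\dots,R\}$ after every $n$ with $\ell_n\le h$, and call the resulting intervals *$h$-blocks*. The $0$-blocks are the global rounds, and the $(H-1)$-blocks are the single rounds. The *children* of an $h$-block are the $(h+1)$-blocks inside it. Blocks of different levels count as different even when they are equal as sets.

The variables are numbers $\omega_0,\dots,\omega_R$ and one binary form $P_B$ for each block $B$. Define $\rho(\ell)^2$ as the minimum of $\omega_0$ subject to $\omega_R=1$ and:

- **(C1)** $P_B\succeq\omega_{n-1}J$ and $P_B\succeq\omega_nJ$ for each $(H-1)$-block $B=\{n\}$.
- **(C2)** $P_B\succeq P_C$ whenever $C$ is a child of $B$.
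- **(C3)** $P_B(1,-\kappa_{h+1})\le0$ for each $h$-block $B$, and also $P_B(1,-1)\le0$ if $h=0$.

By Lemma 2, the minimum is attained and $0<\rho(\ell)\le1$.

Take an optimal solution and replace each $\omega_n$ by $\min\{1,\max_{k\le n}\omega_k\}$. Call round $n$ *active* if now $\omega_{n-1}<\omega_n$. For such a round, the new interval $[\omega_{n-1},\omega_n]$ lies inside the old one, so (C1) still holds. A block is active if it contains an active round. The algorithm skips all other blocks. Let $\omega_B^-$ and $\omega_B^+$ be the weights before and after $B$.

**Device-level updates.** By Lemma 1, we can lower the form of each active round to

$$
P_{\{n\}}=\omega_{n-1}J+(\omega_n-\omega_{n-1})\frac{(p_na+b)^2}{4p_n}\tag{5}
$$

for some $p_n>0$, keeping its constraints. Given $z=(a,b)$, each device makes one local solve with parameter $p_n$, taking its own entry of $p_na+b$ as right-hand side.

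**Team-level and server-level updates.** For an $h$-block $B$, put

$$
Z_B=\{(a,b):\Pi_j(b+\kappa_ja)=0\text{ for all }j\ge h+2\},\qquad\Psi_B(z)=P_B(\mathbb E_{h+1}z).
$$

Add a top block whose children are the $0$-blocks, with $Z_{\rm top}=Z$ and $\Psi_{\rm top}=0$. Suppose that $B$ holds $z\in Z_B$ and its child $C$ returns $z'$. Then $B$ replaces $z$ by the minimizer over $y\in Z_B$ of

$$
\Phi(y)=(\Psi_B-\Psi_C)(y-z)+(\Psi_C-\omega_C^+J)(y-z').\tag{6}
$$

If there are several minimizers, it takes the one nearest to $z$. Appendix B shows that this update only needs the subtree averages that the schedule allows.

**Synthesis.**

> **Algorithm 1.** Output $\hat\theta=\mathcal Z^{-1}\,\mathrm{Run}(\mathrm{top},\mathcal Z\theta^0)$, where $\mathrm{Run}(B,z)$ is as follows.
>
> 1. If $B$ is an $(H-1)$-block, make the device-level update and return the pair $(a_i(\theta_i),b_i(\theta_i))_i$ at the points found.
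> 2. Otherwise, for each active child $C$ in order, compute $z'=\mathrm{Run}(C,z)$ and update $z$ by (6). Return $z$.

### 3.3 Convergence guarantees

All statements assume the setting of Sections 3.1 and 3.2.

**Theorem 1 (Exact minimax rate).** *Fix the tree, the parameters and a schedule $\ell$.*

*(a) In every dimension, Algorithm 1 makes at most one oracle call per device and round, and*
$$\|\hat\theta-\theta^*\|_*\le\rho(\ell)\,\|\theta^0-\theta^*\|_*.$$

*(b) For each $\varepsilon\in(0,1)$ there is a $d_0$ with the following property. Let $d\ge d_0$, and take any randomized algorithm with at most $e^{\sqrt d}$ oracle calls per device and round. Then there are losses with $\theta^*\ne\theta^0$ for which its global model $\hat x$ satisfies, with probability at least $1-\varepsilon$,*
$$\|\hat x-x^*\|\ge(1-\varepsilon)\,\rho(\ell)\,\|\theta^0-\theta^*\|_*.$$

Taking $\hat x=\Pi_0\hat\theta$ shows that the factor in (a) cannot be reduced. Since $\|\theta^0-\theta^*\|_*\ge\|x^0-x^*\|$, part (b) also applies to the error measure of [1].

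*Proof sketch.* For (a), the quantity $(\Psi_B-\omega J)(z-z^*)$ does not increase while $\omega$ grows. For (b), we read the dual variables as Gram matrices of $z^*$ and build from them a chain that reveals at most one link per round. The full proofs are in Appendices B and C.

To solve the program, let $r(\kappa)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $0\le e<c\le c'$, let

$$
I_{e,c}(y)=\int_y^\infty\frac{ds}{\sqrt{s(s-e)(s-c)}},
$$

and let $\Lambda_K(e,c,c')$ be the unique $\chi\ge c$ with

$$
I_{e,c}(\chi)=\min\{K\,I_{e,c}(c'),\ I_{e,c}(c)\}.\tag{7}
$$

**Theorem 2 (Three tiers).** *Consider (1) with $M\ge2$ and all $N_i\ge2$. If global round $t$ has $K_t$ team rounds, then*
$$\rho(\ell)=\prod_{t=1}^T\rho_{K_t},\qquad\rho_K=r\big(\Lambda_K(1,\kappa_1,\kappa_2)\big).$$
*The rate $\rho_K$ starts at $\rho_1=r(\kappa_2)$ and decreases strictly until*
$$K^*=\big\lceil I_{1,\kappa_1}(\kappa_1)/I_{1,\kappa_1}(\kappa_2)\big\rceil\ge2 .$$
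*It equals $r(\kappa_1)$ for all $K\ge K^*$. Moreover, $K^*=2$ if and only if $\kappa_2\le\kappa_1+\sqrt{\kappa_1(\kappa_1-1)}$. This holds whenever $1/\gamma\le1/\lambda+1/L$.*

A schedule is *periodic* with parameters $K_1,\dots,K_{H-1}$ if every $(h-1)$-block has $K_h$ children.

**Theorem 3 (Any depth).** *For a periodic schedule with $T$ global rounds, $\rho(\ell)=\bar\rho^{\,T}$, where $\bar\rho$ does not depend on $T$.*

*(a) Put $\chi_H^\pm=\kappa_H$, $\chi_h^-=\Lambda_{K_h}(0,\kappa_h,\chi_{h+1}^-)$ and $\chi_h^+=\Lambda_{K_h}(1,\kappa_h,\chi_{h+1}^+)$. Then $r(\chi_1^-)\le\bar\rho\le r(\chi_1^+)$.*

*(b) Put $L_h=(1/L+1/\sigma_h)^{-1}$, $D_H=L_H$ and*
$$D_h=\frac{L_h}{\sin^2\big(\min\{K_h\arcsin\sqrt{L_h/D_{h+1}},\ \pi/2\}\big)}.$$
*As $\mu\to0$ with all other parameters fixed, $1-\bar\rho=(2+o(1))\sqrt{\mu/D_1}$.*

*(c) If $1/\gamma_h\le1/L+1/\sigma_{h+1}$ for all $1\le h<H$, then $K_1=\dots=K_{H-1}=2$ gives $\bar\rho=r(\kappa_1)$. No schedule has a smaller factor per global round.*

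*Proof sketch for Theorems 2 and 3.* Fix the form of a parent block and parametrize the weights by $\omega=\operatorname{dn}^2u$. One round can then move $u$ by a distance that does not depend on $u$. So $K$ rounds act as one round with a smaller condition number, given by (7). This removes a tier. The full proofs are in Appendix D.

**Remark 1.** Gradient steps can replace the exact local solves. For a periodic schedule, a global round is a fixed finite composition of linear maps and Lipschitz local solves, all of which fix $z^*$. Each solve is a smooth strongly convex minimization. Replacing it by $m$ gradient steps, started from the device's model at the beginning of the global round, therefore gives the factor $\bar\rho+O(q^m)$. The constant and $q<1$ do not depend on $T$ or $d$.

## 4 Examples

**The range of PerMFL.** If $\gamma>2\lambda>4L$, two team rounds attain the best possible rate $r(\kappa_1)$ per global round, and one does not. Further team rounds give no worst-case gain. Identity (11) below also gives $\kappa_2/\kappa_1<7/6$, so even the second team round gains little in this range.

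**Weakly coupled teams.** Let $\vartheta\in(0,\pi/2)$ satisfy $\tan^2\vartheta=\gamma/L+\gamma/\lambda$. As $\mu\to0$, Theorem 3(b) gives
$$1-\rho_K=(2+o(1))\sqrt{\mu/L_1}\,\sin\big(\min\{K\vartheta,\pi/2\}\big).$$
Team rounds thus matter most when $\gamma$ is small, and their benefit follows a quarter of a sine wave.

**A numerical case.** For $\mu=1$, $L=81$, $\lambda=39$ and $\gamma=11.7$, we have $\kappa_1=9$ and $\kappa_2=27$. Then $\rho_1\approx0.677$, $\rho_2\approx0.524$, and $\rho_K=1/2$ for all $K\ge3$.

## 5 Conclusions

For smooth strongly convex losses and a fixed schedule, one semidefinite program gives both an optimal multi-tier method and a matching high-dimensional lower bound. For the PerMFL objective, the rate has a closed form and saturates after finitely many team rounds. Our results do not cover non-convex losses, stochastic gradients, partial participation or data-dependent schedules. For $H\ge3$ the program remains exact, but in general we only bound its value in closed form.

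## References

[1] S. Banerjee, A. Dadras, A. Yurtsever, M. Bhuyan. Personalized multi-tier federated learning. arXiv:2407.14251, 2024.

[2] J. Wang, S. Wang, R.-R. Chen, M. Ji. Demystifying why local aggregation helps: convergence analysis of hierarchical SGD. arXiv:2010.12998, 2020.

[3] F. Hanzely, P. Richtárik. Federated learning of a mixture of global and local models. arXiv:2002.05516, 2020.

[4] C. T. Dinh, N. H. Tran, T. D. Nguyen. Personalized federated learning with Moreau envelopes. NeurIPS, 2020.

[5] B. Lyu, F. Hanzely, M. Kolar. Personalized federated learning with multiple known clusters. arXiv:2204.13619, 2022.

[6] F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik. Lower bounds and optimal algorithms for personalized federated learning. NeurIPS, 2020.

[7] G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. Comput. Optim. Appl., 2022.

[8] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. NeurIPS, 2022.

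[9] D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601, 2024.

[10] R. Pathak, M. J. Wainwright. FedSplit: an algorithmic framework for fast federated optimization. NeurIPS, 2020.

[11] L. Briceño-Arias, F. Roldán. Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting. arXiv:2601.12190, 2026.

[12] E. Wachspress. *The ADI Model Problem*. Springer, 2013.

[13] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program., 2014.

[14] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[15] Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. arXiv:2101.09740, 2021.

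[16] Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.

[17] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[18] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[19] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[20] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[21] NIST Digital Library of Mathematical Functions, Chapter 22.

## A Preliminaries and Supporting Lemmas

**Lemma 1.** *Let $\omega<\omega'$. A form $P$ satisfies $P\succeq\omega J$ and $P\succeq\omega'J$ if and only if, for some $p>0$,*
$$P\succeq\omega'\frac{(pa+b)^2}{4p}-\omega\frac{(pa-b)^2}{4p}.$$

*Proof.* Write $S_\pm=(pa\pm b)^2/(4p)$, so that $J=S_+-S_-$. The right side equals both $\omega J+(\omega'-\omega)S_+$ and $\omega'J+(\omega'-\omega)S_-$. This proves sufficiency.

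Conversely, let $P=t_1a^2+t_2ab+t_3b^2$. The hypothesis gives $t_1,t_3\ge0$ and places $\omega,\omega'$ within $2\sqrt{t_1t_3}$ of $t_2$. Hence $t_1t_3>0$. With $p=\sqrt{t_1/t_3}$,
$$P=(t_2+2\sqrt{t_1t_3})S_+-(t_2-2\sqrt{t_1t_3})S_-\succeq\omega'S_+-\omega S_-.\qquad\square$$

Write $v_h=(1,-\kappa_h)^\top$ and $\rho=\rho(\ell)$.

**Lemma 2.** *All weights of a feasible point are positive, the minimum is attained, and $0<\rho\le1$. There are positive semidefinite $2\times2$ matrices $X_n,Y_n,\Gamma_B$ and numbers $m_B\ge0$ such that*

$$
(X_1)_{12}=-1,\qquad(Y_n+X_{n+1})_{12}=0\ \ (n<R),\qquad(Y_R)_{12}=\rho^2,\tag{8}
$$

*and, for every $h$-block $B$,*

$$
\Gamma_B+m_Bv_{h+1}v_{h+1}^\top=\begin{cases}X_n+Y_n,&h=H-1,\ B=\{n\},\\ \sum_{C\text{ child of }B}\Gamma_C,&h<H-1.\end{cases}\tag{9}
$$

*For every $0$-block, $\Gamma_B$ is a multiple of $v_0v_0^\top$.*

*Proof.* Let $B$ be a $0$-block and let $\omega$ be one of its weights, endpoints included. Then $P_B-\omega J\succeq0$, and this form is at most $\omega\kappa_j$ at $v_j$ for $j=0,1$. So $\omega\ge0$. Since $v_0,v_1$ are independent, $P_B$ is bounded by a constant times $\omega$. Since $J$ is indefinite, so is every other weight of $B$.

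Starting from $\omega_R=1$, all weights therefore lie between two positive constants. Every other form lies between some $\omega J$ and the form of its $0$-block. Hence the feasible set is compact.

The point with $\omega_n=1$ and $P_B=J+(H-h)\epsilon(a^2+b^2)$ on $h$-blocks is strictly feasible for small $\epsilon>0$. Thus $\rho\le1$. By Slater's theorem, the dual optimum is attained and equals $\rho^2$.

Let $X_n$ and $Y_n$ be the multipliers of the two constraints in (C1), and let $m_B$ be that of $P_B(v_{h+1})\le0$. For $h\ge1$, let $\Gamma_B$ be the multiplier of (C2) between $B$ and its parent. For $h=0$, let $\Gamma_B$ be $v_0v_0^\top$ times the multiplier of $P_B(v_0)\le0$. Stationarity in $P_B$ is (9). Stationarity in $\omega_0,\dots,\omega_{R-1}$ gives the first two equations of (8), and the dual objective is $(Y_R)_{12}$. $\square$

**Lemma 3.** *Let $U:\mathbb R^D\to\mathbb R^d$ be a uniformly random isometry, and let $\nu$ be a unit vector orthogonal to a subspace $V\subset\mathbb R^D$. If $y$ depends only on $U|_V$ and on independent randomness, then for $0<\delta<1$,*
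$$\Pr\big(\langle U\nu,y\rangle>\delta\|y\|\big)\le e^{-(d-D)\delta^2/2}.$$

*Proof.* Given $U|_V$, the vector $U\nu$ is uniform on the unit sphere of $(UV)^\perp$, a space of dimension $k\ge d-D$. A cap at height $\delta$ on this sphere has measure at most $e^{-k\delta^2/2}$ [20, Lemma 2.2]. $\square$

## B Convergence of Algorithm 1 (Theorem 1(a))

Let $C$ be a child of $B$. Then $z^*\in Z_B\subset Z_C$, and we claim that $\Psi_C\le\Psi_B$ on $Z_B$. If $B$ is an $h$-block and $z\in Z_B$, then (C2) and (C3) give
$$\Psi_C(z)=P_C(\mathbb E_{h+1}z)+P_C(v_{h+2})\|\Pi_{h+2}a\|^2\le\Psi_B(z).$$
If $B$ is the top block, then $\Psi_C(z)=P_C(v_0)\|\Pi_0a\|^2+P_C(v_1)\|\Pi_1a\|^2\le0$.

Descending to the last active round of an active block $C$ and using (C1) gives $\Psi_C-\omega_C^+J\ge0$ on $Z_C$. So (6) is a nonnegative quadratic function on $Z_B$, and it has a minimizer.

**Communication.** Let $C$ be an $h$-block. Problem (6) separates over the ranges of the $\Pi_j$ and over the coordinates of $\mathbb R^d$. For $h\ge1$, the components $j=0,\dots,h$ are unconstrained and carry the same forms. Hence the update is a fixed linear combination of the entries of $\mathbb E_jz$ and $\mathbb E_jz'$ with $j\ge h$. The same conclusion is immediate for $h=0$. These averages are available because $C$ ends with a round of level at most $h$.

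**Potential.** We show by induction that, for $z\in Z_B$, the output $z^+=\mathrm{Run}(B,z)$ lies in $Z_B$ and satisfies

$$
(\Psi_B-\omega_B^+J)(z^+-z^*)\le(\Psi_B-\omega_B^-J)(z-z^*).\tag{10}
$$

For a single round, (5) shows that $\Psi_B-\omega_B^-J$ depends only on $p_na+b$, which the local solve preserves. So the left side of (10) equals the right side minus $(\omega_B^+-\omega_B^-)J(z^+-z^*)$. The subtracted term is nonnegative by (2).

For any other block, consider one update with minimizer $y$. The quadratic part of $\Phi$ on $Z_B$ is $\Psi_B-\omega_C^+J$. Therefore
$$(\Psi_B-\omega_C^+J)(y-z^*)=\Phi(z^*)-\Phi(y)\le\Phi(z^*)\le(\Psi_B-\omega_C^-J)(z-z^*),$$
where the last step is (10) for $C$. The weight is constant on inactive blocks, so chaining these inequalities proves (10).

For the top block, $\Psi=0$, $\omega^-=\rho^2$ and $\omega^+=1$. By (4), inequality (10) is then Theorem 1(a). $\square$

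## C The Lower Bound (Theorem 1(b))

By translation, assume $x^0=0$.

### C.1 Realizing the dual solution

Form the orthogonal sum $W=W_1\oplus\dots\oplus W_R\oplus\mathbb R\xi$. Here $\xi$ is a unit vector, $W_n=W_n^-\oplus W_n^+$, and each $W_n^\pm$ has dimension $H+1$. Write $W_{\le k}=W_1\oplus\dots\oplus W_k$.

Choose $a^\circ,b^\circ\in W$ whose projections have Gram matrix $X_n$ on $W_n^-$ and $Y_n$ on $W_n^+$. Let their $\xi$-coordinates be $\rho$ and $-\rho$. We decompose $W$ in two ways.

**By tiers.** Process the blocks from level $H-1$ to level $0$. For an $(H-1)$-block $\{n\}$, let $S_B=W_n$. For any other block, let $S_B$ be the sum of the spaces $S'_C$ left by its children. Inductively, the projections of $(a^\circ,b^\circ)$ on $S_B$ have Gram matrix (9).

We have $\dim S_B\ge3$, since each level removes only one dimension per block. Two pairs of vectors with equal Gram matrices differ by an orthogonal map. So there is an orthogonal splitting $S_B=\mathcal M_B\oplus S'_B$, with $\mathcal M_B$ a line, on whose parts the Gram matrices are $m_Bv_{h+1}v_{h+1}^\top$ and $\Gamma_B$.

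Let $\mathcal M_{h+1}$ be the sum of the lines $\mathcal M_B$ over all $h$-blocks. Let $\mathcal M_0$ be the sum of $\mathbb R\xi$ and the spaces $S'_B$ over all $0$-blocks. Then $W=\bigoplus_h\mathcal M_h$. Writing $\pi_h$ for the projection onto $\mathcal M_h$, we have
$$\pi_h(b^\circ+\kappa_ha^\circ)=0\quad\text{for all }h.$$

**By links.** Link $1$ is $W_1^-$. For $2\le n\le R$, link $n$ is $W_{n-1}^+\oplus W_n^-$. Link $R+1$ is $W_R^+\oplus\mathbb R\xi$. Let $a_n^\circ,b_n^\circ$ be the projections on link $n$. By (8), $\langle a_n^\circ,b_n^\circ\rangle$ equals $-1$ for $n=1$ and $0$ otherwise.

Put $\nu_n=b_n^\circ/\|b_n^\circ\|$. If $b_n^\circ=0$, take instead any unit vector of the link orthogonal to $a_n^\circ$. The vectors $\nu_n$ are orthonormal. Define
$$\theta^\circ=\frac{La^\circ+\mu b^\circ}{\mu(L-\mu)},\qquad o_1=\frac L{\mu(L-\mu)\|b_1^\circ\|},\qquad o_n=0\ \ (n\ge2).$$
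Then $(L-\mu)(\langle\nu_n,\theta^\circ\rangle+o_n)=\|b_n^\circ\|$ for every $n$, and $\langle\xi,\theta^\circ\rangle=\rho/\mu$.

### C.2 The losses

Give each non-root vertex $j$ a unit vector $\tau_j\in\mathbb R^2$, so that the vectors of the children of each server sum to zero. Roots of unity achieve this, because every server has at least two children. For a device $i$ with ancestors $i_1,\dots,i_H=i$, define an isometry $A_i:W\to\mathbb R^D$ by
$$A_iy=(\pi_0y,\ \pi_1y\otimes\tau_{i_1},\ \dots,\ \pi_Hy\otimes\tau_{i_H}).$$
We identify $\mathcal M_0$ with the first summand of $\mathbb R^D$. These maps have two properties.

- **(P1)** If $y\in\mathcal M_h$, the field $(A_iy)_i$ lies in the range of $\Pi_h$.
- **(P2)** If $i$ and $i'$ share their ancestor at depth $\ell_k$, then $A_i^\top A_{i'}$ maps $W_{\le k}$ into itself.

The first follows from the choice of the $\tau_j$. For the second, note that
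$$A_i^\top A_{i'}=\mathrm{Id}-\sum_{h>\ell_k}\big(1-\langle\tau_{i_h},\tau_{i'_h}\rangle\big)\pi_h .$$
For $h>\ell_k$, round $k$ ends an $(h-1)$-block. So each line $\mathcal M_B\subset\mathcal M_h$ lies in $W_{\le k}$ or is orthogonal to it, which proves (P2).

Let $U:\mathbb R^D\to\mathbb R^d$ be a uniformly random isometry. For $0\le\delta<1$, put $\beta=\delta(R+1)(3+o_1)$ and define
$$\psi_{i,s}(\theta)=\langle UA_i\nu_s,\theta\rangle+o_s-\delta\sqrt{1+\|\theta\|^2},\qquad g_{i,n}=\frac12\sum_{s\le n}(\psi_{i,s})_+^2,$$
$$f_{i,n}(\theta)=\frac\mu2\|\theta\|^2+\frac{L-\mu}{1+2\beta}\Big(g_{i,n}(\theta)+\frac\beta2\|\theta\|^2\Big).$$
The loss of device $i$ is $f_i=f_{i,R+1}$.

**Smoothness and strong convexity.** Write $N(\theta)=\sqrt{1+\|\theta\|^2}$. Then $\|\nabla N\|\le1$, $0\preceq\nabla^2N\preceq\mathrm{Id}/N$, and $\psi_{i,s}\le(1+o_1)N$. The gradient of $g_{i,n}$ is locally Lipschitz, and almost everywhere
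$$\nabla^2g_{i,n}=\sum_{s\le n:\ \psi_{i,s}>0}\big(\nabla\psi_{i,s}\nabla\psi_{i,s}^\top-\delta\,\psi_{i,s}\nabla^2N\big).$$
Its eigenvalues are at least $-\delta(R+1)(1+o_1)\ge-\beta$. By orthonormality, they are at most $(1+\delta\sqrt{R+1})^2\le1+\beta$. So every $f_{i,n}$ is $L$-smooth and $\mu$-strongly convex.

**The minimizer.** Put $\bar\theta_i=UA_i\theta^\circ$. For $\delta=0$, Section C.1 gives $b_i(\bar\theta_i)=UA_ib^\circ$, and hence $a_i(\bar\theta_i)=UA_ia^\circ$. By (P1), this pair lies in $Z$. So $\bar\theta$ solves (3) when $\delta=0$, and (4) gives
$$\mu^2\|\bar\theta\|_*^2=-\langle a^\circ,b^\circ\rangle=1 .$$
For $\delta>0$, the gradients at $\bar\theta$ change by $O(\delta)$. Strong convexity gives $\|\theta^*-\bar\theta\|_*=O(\delta)$. These constants do not depend on $U$ or $d$.

### C.3 What an algorithm can learn

Fix $\delta\in(0,1)$. In the *truncated run*, answer the calls of device $i$ in round $n$ using $f_{i,n}$ in place of $f_i$.

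Let $V_{i,n}$ be spanned by $A_i\nu_1,\dots,A_i\nu_n$ and by all spaces $A_{i'}W_{\le k}$ such that $k<n$ and $i,i'$ share their ancestor at depth $\ell_k$. We claim that, in the truncated run, every answer to device $i$ in round $n$ depends only on $U|_{V_{i,n}}$ and the algorithm's randomness.

Indeed, $f_{i',n'}$ depends on $U$ only through $UA_{i'}\nu_1,\dots,UA_{i'}\nu_{n'}$, and $\nu_1,\dots,\nu_{n'}\in W_{\le n'}$. If $i'\ne i$, this function can influence the answer only through a sequence of poolings in rounds $n',\dots,n-1$. Let $k$ be a round of smallest level in that sequence. Then $n'\le k<n$, and $i,i'$ share their ancestor at depth $\ell_k$. This proves the claim.

For $s>n$, the vector $\nu_s$ is orthogonal to $\nu_1,\dots,\nu_n$ and to $W_{\le n-1}$. By (P2), $A_i\nu_s\perp V_{i,n}$. Apply Lemma 3 with a union bound over the $O(e^{\sqrt d})$ calls. With probability tending to one as $d\to\infty$, uniformly over algorithms, every point $\theta$ returned to any device $i$ in any round $n$ satisfies
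$$\langle UA_i\nu_s,\theta\rangle\le\delta\|\theta\|\quad\text{for all }s>n .$$
On this event $\psi_{i,s}(\theta)<0$ for all $s>n$, so $f_i$ and $f_{i,n}$ agree near $\theta$. Local solves have unique solutions. By induction on the calls, the true run therefore equals the truncated run.

### C.4 Completing the proof

The output $\hat x$ of the truncated run depends on $U$ only through its restriction to $\xi^\perp$. Write $\Pi_0\bar\theta=(\rho/\mu)U\xi+Uy_0$ with $y_0\perp\xi$, and put $y=\hat x-Uy_0$. By Lemma 3, with probability tending to one,
$$\|\hat x-\Pi_0\bar\theta\|^2\ge\|y\|^2-2\delta\frac\rho\mu\|y\|+\frac{\rho^2}{\mu^2}\ge(1-\delta^2)\frac{\rho^2}{\mu^2}.$$
On both events, the true output satisfies $\|\hat x-x^*\|\ge\rho/\mu-O(\delta)$, while $\|\theta^*\|_*=1/\mu+O(\delta)$.

Choose $\delta$ small and then $d$ large. The claimed inequality holds with probability at least $1-\varepsilon$ over $U$ and the algorithm's randomness. By averaging, it holds with this probability for some fixed $U$. $\square$

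## D Solving the Program (Theorems 2 and 3)

The substitution $s=c/\sin^2\vartheta$ gives
$$I_{e,c}(y)=2\int_0^{\arcsin\sqrt{c/y}}\frac{d\vartheta}{\sqrt{c-e\sin^2\vartheta}}.$$
So $\Lambda_K$ is continuous and homogeneous of degree one. It is also nondecreasing in $e$. Indeed, raising $e$ multiplies the integrand by an increasing function of $\vartheta$, which does not decrease $I_{e,c}(y)/I_{e,c}(c')$ for $c\le y\le c'$. The value $\Lambda_K$ is the least $y\ge c$ for which this ratio is at most $K$.

### D.1 Composing rounds

**Lemma 4.** *Let $P=t(b+ea)(b+ca)$ with $t>0$ and $0\le e<c\le c'$. Write $\omega\sim_{c'}\omega'$ if some form $P'$ satisfies*
$$P'\succeq\omega J,\qquad P'\succeq\omega'J,\qquad P'\preceq P,\qquad P'(1,-c')\le0 .$$
*Then $\omega$ and $\omega'$ are joined by a chain of $K$ steps of $\sim_{c'}$ if and only if $\omega\sim_\chi\omega'$, where $\chi=\Lambda_K(e,c,c')$.*

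*Proof.* The condition $\omega J\preceq P$ is equivalent to
$$t(\sqrt c-\sqrt e)^2\le\omega\le t(\sqrt c+\sqrt e)^2 .$$
Every such $\omega$ is related to itself, through $P'=\omega J$. This settles the case $e=0$, where the interval is a single point.

Let $e>0$. Put $p_0=\sqrt{ec}$ and use the coordinates $\tilde a=(p_0a+b)/(2\sqrt{p_0})$ and $\tilde b=(p_0a-b)/(2\sqrt{p_0})$. After scaling $P$ and the weights together,
$$J=\tilde a^2-\tilde b^2,\qquad P=\tilde a^2-r^2\tilde b^2,\qquad r=\frac{c-p_0}{c+p_0}.$$
The weights now range over $[r^2,1]$. The vector $(1,-c')$ becomes a multiple of $(-\varphi,1)$, where $\varphi=(c'-p_0)/(c'+p_0)\in[r,1)$.

Let $r^2\le\omega<\omega'\le1$. By Lemma 1, with $\alpha=(p-p_0)/(p+p_0)\in(-1,1)$, it suffices to consider
$$P'=\frac{\omega'(\tilde a+\alpha\tilde b)^2-\omega(\tilde b+\alpha\tilde a)^2}{1-\alpha^2}.$$
This form is nonpositive at $(-\varphi,1)$ exactly when
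$$|\operatorname{artanh}\varphi-\operatorname{artanh}\alpha|\le\operatorname{artanh}\eta,\qquad\eta=\sqrt{\omega/\omega'}.$$
Next,
$$P-P'=(1-\omega)\tilde a^2+(\omega-r^2)\tilde b^2-\frac{\omega'-\omega}{1-\alpha^2}(\tilde a+\alpha\tilde b)^2 .$$
Its determinant has the sign of $(1-\omega')(\omega-r^2)-\alpha^2(1-\omega)(\omega'-r^2)$. A nonnegative determinant suffices for $P-P'\succeq0$. For $\omega>r^2$ the form has a positive eigenvalue, and for $\omega=r^2$ the condition forces $\alpha=0$ and leaves $(1-\omega')\tilde a^2$. So $P'\preceq P$ exactly when
$$|\alpha|\le\zeta,\qquad\zeta=\sqrt{\frac{(1-\omega')(\omega-r^2)}{(1-\omega)(\omega'-r^2)}}<1 .$$
Some $\alpha$ meets both conditions if and only if $\varphi\le(\zeta+\eta)/(1+\zeta\eta)$.

We now use the Jacobi functions of modulus $k=\sqrt{1-r^2}$ and quarter period $\mathbf K$ [21]. They satisfy $\operatorname{sn}^2+\operatorname{cn}^2=1$ and $\operatorname{dn}^2=1-k^2\operatorname{sn}^2$. On $[0,\mathbf K]$ they are nonnegative, $\operatorname{dn}$ decreases from $1$ to $r$, and
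$$u=\int_{\operatorname{dn}u}^1\frac{dy}{\sqrt{(1-y^2)(y^2-r^2)}}.$$
Write $\omega=\operatorname{dn}^2u_1$ and $\omega'=\operatorname{dn}^2u_2$ with $0\le u_2<u_1\le\mathbf K$. Let $s_j,c_j,d_j$ be the values of $\operatorname{sn},\operatorname{cn},\operatorname{dn}$ at $u_j$. Then $\eta=d_1/d_2$ and $\zeta=c_1s_2/(s_1c_2)$, so
$$\frac{\zeta+\eta}{1+\zeta\eta}=\frac{s_1c_2d_1+c_1s_2d_2}{s_1c_2d_2+c_1s_2d_1}=\frac{d_1d_2+k^2s_1s_2c_1c_2}{1-k^2s_1^2s_2^2}=\operatorname{dn}(u_1-u_2).$$
The middle equality follows by cross-multiplying and using
$$d_2^2+k^2s_2^2c_1^2=d_1^2+k^2s_1^2c_2^2=1-k^2s_1^2s_2^2 .$$
The last equality is the addition theorem for $\operatorname{dn}$.

Hence $\omega\sim_{c'}\omega'$ if and only if $|u_1-u_2|\le u(c')$, where $\operatorname{dn}u(c')=\varphi$. A chain of $K$ steps joins exactly those points whose distance is at most $\min\{Ku(c'),\mathbf K\}$.

Finally, substitute $s=p_0(1+y)/(1-y)$ in $I_{e,c}$. We have
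$$s-e=\frac{(p_0+e)(y+r)}{1-y},\qquad s-c=\frac{(p_0+c)(y-r)}{1-y}.$$
So $I_{e,c}(c')$ equals $u(c')$ times a factor independent of $c'$. Since $u(c)=\mathbf K$, definition (7) says that $u(\chi)=\min\{Ku(c'),\mathbf K\}$. $\square$

### D.2 Removing a tier

For each form $P$ of a feasible point, the polynomial $s\mapsto P(1,-s)$ is convex and nonnegative at $0$, because $P\succeq\omega J$ for some weight $\omega$. It is nonpositive at $1$ by (C2) and (C3). So if it is nonpositive at some $s\ge1$, it is nonpositive on $[1,s]$.

**Lemma 5.** *The forms of a feasible point can be raised, keeping feasibility and the weights, so that every $h$-block has $P_B=t(b+ea)(b+\kappa_{h+1}a)$. Here $t>0$ and $e\in[0,1]$ depend on $B$, and $e=1$ if $h=0$.*

*Proof.* For a $0$-block, add a positive semidefinite form so that $P_B$ vanishes at $v_0$ and $v_1$. Continue by increasing level. The parent of an $h$-block now has a form that vanishes at $v_h$, so by convexity it is nonnegative at $v_{h+1}$. Replace $P_B$ by a convex combination with that form which vanishes at $v_{h+1}$.

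The coefficient of $b^2$ in $P_B$ is positive. Otherwise $P_B\succeq\omega J$ would make $P_B(1,-s)$ affine with slope $-\omega<0$, although it is nonpositive at $1$ and zero at $\kappa_{h+1}$. The signs at $0$ and $1$ place the second root in $[0,1]$. $\square$

The constraints are homogeneous, and consecutive $0$-blocks share only one positive weight. So $\rho(\ell)$ is the product of the values of the individual global rounds. By Lemma 5, the weights of a $0$-block lie in an interval $[t(\sqrt{\kappa_1}-1)^2,\,t(\sqrt{\kappa_1}+1)^2]$. Thus each factor is at least $r(\kappa_1)$. For $H=1$ the two endpoints are feasible, so equality holds.

Let $V(\kappa_1,\dots,\kappa_H)$ be the factor of one global round of the periodic schedule with parameters $K_1,\dots,K_{H-1}$. It is defined for all $1<\kappa_1<\dots<\kappa_H$, and we have just shown that $V(\kappa)=r(\kappa)$.

**Lemma 6.** *Let $H\ge2$, $\chi^-=\Lambda_{K_{H-1}}(0,\kappa_{H-1},\kappa_H)$ and $\chi^+=\Lambda_{K_{H-1}}(1,\kappa_{H-1},\kappa_H)$. Then*
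$$V(\kappa_1,\dots,\kappa_{H-2},\chi^-)\le V(\kappa_1,\dots,\kappa_H)\le V(\kappa_1,\dots,\kappa_{H-2},\chi^+).$$
*For $H=2$, the second inequality is an equality.*

*Proof.* The rounds of the shorter programs correspond to the $(H-2)$-blocks of the longer one.

Take a feasible point of the longer program and apply Lemma 5. For an $(H-2)$-block $B$, put $\chi=\Lambda_{K_{H-1}}(e,\kappa_{H-1},\kappa_H)\in[\chi^-,\chi^+]$. By Lemma 4, the endpoint weights of $B$ are related by $\sim_\chi$, through some $P'\preceq P_B$. By convexity, $P'(1,-\chi^-)\le0$. Replacing each such $P_B$ by its $P'$ gives a feasible point of the shorter program, which proves the first inequality. If $H=2$, then $e=1$, so the same argument works with $\chi^+$ in place of $\chi^-$.

Conversely, take a feasible point of the shorter program with last parameter $\chi^+$, and call its bottom forms $P'_B$. By convexity, it is also feasible with last parameter $\kappa_{H-1}\le\chi^+$. Apply Lemma 5 to that program, obtaining $P_B=t(b+ea)(b+\kappa_{H-1}a)\succeq P'_B$. With $\chi$ as above, $P'_B(1,-\chi)\le0$, so the endpoint weights of $B$ are related by $\sim_\chi$. Lemma 4 supplies weights and forms for the $K_{H-1}$ rounds inside $B$. This gives a feasible point of the longer program with the same $\omega_0$. $\square$

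### D.3 Combining the lemmas

*Proof of Theorem 2.* Lemma 6 and the product rule give the formula. Strict decrease and saturation follow from (7). Since $\kappa_2>\kappa_1$, we have $K^*\ge2$.

The involution $s\mapsto c+c(c-1)/(s-c)$ of $(c,\infty)$ exchanges the endpoints and preserves the measure $ds/\sqrt{s(s-1)(s-c)}$. Its fixed point $c+\sqrt{c(c-1)}$ therefore halves $I_{1,c}(c)$. This gives the criterion for $K^*=2$.

For $h\ge1$ we have $\kappa_h-1=(1/\mu-1/L)/(1/L+1/\sigma_h)$, and hence

$$
\kappa_{h+1}-\kappa_h=(\kappa_h-1)\,\frac{1/\gamma_h}{1/L+1/\sigma_{h+1}}.\tag{11}
$$

If $1/\gamma\le1/L+1/\lambda$, this gives $\kappa_2-\kappa_1\le\kappa_1-1<\sqrt{\kappa_1(\kappa_1-1)}$. $\square$

*Proof of Theorem 3.* The product rule gives $\rho(\ell)=\bar\rho^{\,T}$, and iterating Lemma 6 gives (a).

As $\mu\to0$, we have $\mu\kappa_h\to L_h$. By homogeneity and continuity of $\Lambda_K$, and downward induction on $h$, both $\mu\chi_h^-$ and $\mu\chi_h^+$ tend to $\Lambda_{K_h}(0,L_h,D_{h+1})=D_h$. Part (b) follows from $1-r(\chi)=2/(\sqrt\chi+1)$.

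Under the hypothesis of (c), identity (11) and the halving point give $\Lambda_2(1,\kappa_h,\kappa_{h+1})=\kappa_h$ for every $1\le h<H$. So $\chi_1^+=\kappa_1$ and $\bar\rho\le r(\kappa_1)$. Section D.2 shows that every global round of every schedule has factor at least $r(\kappa_1)$. $\square$
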